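\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\sign}{{\rm sign}}
\newcommand{\lad}{\hat\rho_{\rm LAD}}

\begin{document}

\title[An elementary proof for LAD estimation near unity]
{An elementary proof of the limit theory for least absolute deviation estimation in AR(1) processes with roots close to unity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the four limit theorems of Ma, Sang and Yang (2023) on least absolute deviation estimation in AR(1) processes with $n(\rho_n-1)\to\gamma$. One mean-square inequality reduces every case, including the normal limits as $\gamma\to\pm\infty$, to sums of independent random variables. No functional limit theorem is needed, and the only estimate taken from stochastic calculus is the It\^o isometry. The proof also removes the assumptions of a moment of order $2+\delta$ and of a differentiable density.
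\end{abstract}

\maketitle

\section{Introduction}

\noindent Let the observations follow the AR(1) recursion
\begin{align}\label{model}
y_i=\rho_ny_{i-1}+\epsilon_i,\quad 1\le i\le n,
\end{align}
with independent and identically distributed (i.i.d.) noises and with $n(\rho_n-1)\to\gamma\in\mathbb R$. The limit theory of the ordinary least squares (OLS) estimator in this model, including the passage $|\gamma|\to\infty$, is due to Chan and Wei (1987) and Phillips (1987). Andrews and Guggenberger (2008) and Phillips and Magdalinos (2009) showed that a dominant initial value produces a Cauchy limit. Among robust methods, Cox and Llatas (1991) studied M-estimators, Herce (1996) the least absolute deviation (LAD) estimator at $\rho_n=1$, and Chan, Peng and Qi (2006) quantile estimators under infinite variance.
\vskip5pt

Ma, Sang and Yang (2023) obtained the LAD counterparts of the OLS results. They expand the objective function by the identity of Knight (1998) and pass to its minimizer by a convexity lemma of Davis {\it et al.} (1992). For $\gamma\neq0$ they combine a martingale invariance principle with the theorem of Hansen (1992) on convergence to stochastic integrals. For $|\gamma|\to\infty$ they use a time change, It\^o's formula, a limit theorem of Rootz\'en (1980) and a maximal inequality of Graversen and Peskir (2000). The closely related limits of Maynard {\it et al.} (2024), for predictive quantile regression with dependent errors, also rest on Hansen (1992).
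\vskip5pt

Our aim is to prove all four theorems of Ma, Sang and Yang without these tools. The distribution function of the LAD estimator can be read from the sign of the score at a single point, and the score is asymptotically determined by two sums. These sums change little in mean square when the regressor changes little. We may therefore cut time into blocks and replace the regressor by a simpler one, to which the classical central limit theorem applies.
\vskip5pt

The devices involved are old. Inverting a monotone score goes back at least to Huber (1964). Step approximations of the integrand appear in Chan and Wei (1988), and Nabeya and Tanaka (1988) reduce quadratic forms to the ordinary central limit theorem by approximating their kernels. The splitting of an explosive path into an early and a late part comes from Anderson (1959), and the independent blocks used for $\gamma\to-\infty$ are a form of Bernstein's blocking method. The contribution here is to run all the cases through the same inequality, Lemma \ref{stable} below.
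\vskip5pt

Section \ref{s2} contains the statements and Section \ref{s3} compares the two proofs. The theorems are proved in Section \ref{s4}, and the Appendix proves the auxiliary facts.
\vskip5pt

We write $\to_d$ for convergence in distribution, $\mathcal C$ for a standard Cauchy variable, $\mathscr N(\mu,\Sigma)$ for a normal variable, $[x]$ for the integer part of $x$ and $|\cdot|$ for the Euclidean norm. The constant $C$ may change from line to line but does not depend on $n,m,i,j$.

\section{Main results}\label{s2}

We impose two conditions on the noises in (\ref{model}):
\begin{itemize}
\item[(i).] $\{\epsilon_i\}_{i\in\mathbb Z}$ are i.i.d., $\E\epsilon_1=0$ and $\E\epsilon_1^2=\sigma^2<\infty$;
\item[(ii).] their distribution function $F$ is continuous, $F(0)=1/2$, and $F$ has a derivative $f(0)>0$ at the origin.
\end{itemize}
Let $\lad$ be any measurable minimizer of $\rho\mapsto\sum_{i=1}^n|y_i-\rho y_{i-1}|$, and put
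\[
T_n=\Big(\sum_{i=1}^ny_{i-1}^2\Big)^{1/2}(\lad-\rho_n).
\]

\subsection{The case $n(\rho_n-1)\to0$}

Here the initial value determines the rate.

\begin{theorem}[The near-stationary case]\label{t1}
Let $0<\rho_n<1$, $n(\rho_n-1)\to0$ and $y_0=\sum_{j=0}^\infty\rho_n^j\epsilon_{-j}$. Then
\[
\sqrt{\frac n{1-\rho_n^2}}\,(\lad-\rho_n)\to_d\frac{\mathcal C}{2\sigma f(0)},
\qquad T_n\to_d\mathscr N\Big(0,\frac1{4f^2(0)}\Big).
\]
\end{theorem}

\begin{theorem}[The near-explosive case]\label{t2}
Let $\rho_n>1$ and $y_0=\sum_{j=0}^{\kappa_n}\rho_n^j\epsilon_{-j}$, where $\kappa_n/n\to\infty$ and $\kappa_n(\rho_n-1)\to0$. Then
\[
\sqrt{n\kappa_n}\,(\lad-\rho_n)\to_d\frac{\mathcal C}{2\sigma f(0)},
\qquad T_n\to_d\mathscr N\Big(0,\frac1{4f^2(0)}\Big).
\]
\end{theorem}

\subsection{The case $n(\rho_n-1)\to\gamma$}

Let $(W,B)$ be a bivariate Brownian motion with the covariance matrix of $(\sign(\epsilon_1),\epsilon_1)$, that is,
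\[
\E W^2(t)=t,\qquad \E W(t)B(t)=t\,\E|\epsilon_1|,\qquad \E B^2(t)=\sigma^2t.
\]
For $0\le t\le1$ define
\[
K(t)=\int_0^te^{-\gamma(1-s)}\dd W(s),\qquad L(t)=\int_0^te^{\gamma(1-s)}\dd B(s).
\]
If $\sigma^2=1$ and $\gamma\ne0$, then $(K,L)$ is a continuous centered Gaussian process with independent increments and covariance matrix
\[
\begin{pmatrix}
\frac{e^{-2\gamma}}{2\gamma}(e^{2\gamma t}-1)&t\,\E|\epsilon_1|\\[2pt]
t\,\E|\epsilon_1|&\frac{e^{2\gamma}}{2\gamma}(1-e^{-2\gamma t})
\end{pmatrix},
\]
so it is the process $(K,L)$ of Ma, Sang and Yang (2023).

\begin{theorem}\label{t3}
Let $y_0=0$, $\sigma^2=1$ and $n(\rho_n-1)\to\gamma\in\mathbb R$. Then
\begin{align*}
n(\lad-\rho_n)&\to_d\frac1{2f(0)}\cdot\frac{\int_0^1L(t)\dd K(t)}{\int_0^1e^{-2\gamma(1-t)}L^2(t)\dd t},\\
T_n&\to_d\mathscr L(\gamma):=\frac1{2f(0)}\cdot\frac{\int_0^1L(t)\dd K(t)}{\sqrt{\int_0^1e^{-2\gamma(1-t)}L^2(t)\dd t}}.
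\end{align*}
\end{theorem}

\begin{theorem}\label{t4}
The limit in Theorem \ref{t3} satisfies $2f(0)\mathscr L(\gamma)\to_d\mathscr N(0,1)$ as $|\gamma|\to\infty$.
\end{theorem}

\begin{remark}
These are Theorems 2.1--2.4 of Ma, Sang and Yang (2023), under weaker hypotheses. They assume a density with a bounded derivative on $\mathbb R$, and in the last two theorems also $\E|\epsilon_1|^{2+\delta}<\infty$ for some $\delta>0$.
\end{remark}

\section{Concluding remarks}\label{s3}

The proof below is simpler than the original in three places. First, we work with the score at one fixed point. A mean and a variance then replace Knight's identity, the Taylor remainder and the convexity lemma. Second, we freeze the regressor on finitely many blocks. This replaces the invariance principle and the theorem on convergence to stochastic integrals, and it yields Theorems \ref{t1}--\ref{t3} together. Third, the inequality that justifies freezing also proves Theorem \ref{t4}. The matrix square root, the time change, L\'evy's characterization, It\^o's formula and the results of Rootz\'en and of Graversen and Peskir all drop out.
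\vskip5pt

One could also deduce Theorem \ref{t4} from the OLS result of Chan and Wei (1987) and Phillips (1987), by projecting $W$ on $B$ as in Herce (1996) or Maynard {\it et al.} (2024). That would only move the work into the OLS result. Our argument never uses the correlation between $W$ and $B$, so with $W=B$ it proves that result too.

\section{Proof of main results}\label{s4}

We take for granted Doob's $L^2$ maximal inequality, the It\^o isometry, and the law of large numbers and central limit theorem for i.i.d.\ variables. Two further textbook facts, Propositions A.1 and A.2, are stated and proved in the Appendix.
\vskip5pt

Put $s_i=\sign(\epsilon_i)$ and $\mathcal F_i=\sigma(y_0,\epsilon_1,\dots,\epsilon_i)$, where $y_0$ is always independent of $\{\epsilon_i\}_{i\ge1}$. A sequence $x=(x_i)_{i=1}^n$ is predictable if each $x_i$ is $\mathcal F_{i-1}$-measurable. For a square-integrable predictable sequence $x$, and a square-integrable predictable process $H$ on $[0,1]$, define
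\[
\Phi_n(x)=\Big(\sum_{i=1}^nx_is_i,\ |x|\Big),\qquad
\Phi(H)=\Big(\int_0^1H\dd W,\ \|H\|\Big),
\]
where $\|H\|^2=\int_0^1H^2(t)\dd t$.

\begin{lemma}\label{stable}
For such $x,x'$ and $H,H'$,
\[
\E|\Phi_n(x)-\Phi_n(x')|^2\le2\,\E|x-x'|^2,\qquad
\E|\Phi(H)-\Phi(H')|^2\le2\,\E\|H-H'\|^2 .
\]
\end{lemma}

\begin{proof}
The terms $(x_i-x_i')s_i$ are orthogonal and $s_i^2=1$ a.s., so the first coordinate contributes $\E|x-x'|^2$. By the triangle inequality the second contributes no more. For $\Phi$, use the It\^o isometry in place of orthogonality.
\end{proof}

The next lemma links $\Phi_n$ to the LAD estimator. Its proof is in the Appendix.

\begin{lemma}\label{score}
For each $n$, let $x$ be predictable with $\E\max_ix_i^2\le C/n$, and let $\hat u_n$ minimize $u\mapsto\sum_{i=1}^n|\epsilon_i-ux_i|$. If $\Phi_n(x)\to_d(A,S)$ with $S>0$ a.s., then
\[
\big(\hat u_n,\ |x|\,\hat u_n\big)\to_d\frac1{2f(0)}\Big(\frac A{S^2},\ \frac AS\Big).
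\]
\end{lemma}

\subsection{The case of fixed $\gamma$}

The first three theorems are instances of one statement.

\begin{proposition}\label{master}
Let $n(\rho_n-1)\to\gamma\in\mathbb R$, and let $b_n>0$ satisfy
\[
\sqrt n/b_n\to c<\infty,\qquad y_0/b_n\to_d\xi,\qquad \E y_0^2\le Cb_n^2,
\]
where $c>0$ or $\xi\ne0$ a.s. Take $\xi$ independent of $(W,B)$ and set
\[
Y(t)=e^{\gamma t}\Big(\xi+c\int_0^te^{-\gamma s}\dd B(s)\Big).
\]
Then
\begin{align}\label{limit}
\big(b_n\sqrt n\,(\lad-\rho_n),\ T_n\big)\to_d
\frac1{2f(0)}\bigg(\frac{\int_0^1Y\dd W}{\|Y\|^2},\ \frac{\int_0^1Y\dd W}{\|Y\|}\bigg).
\end{align}
\end{proposition}

\begin{proof}
Since $n\log\rho_n\to\gamma$, we have, for large $n$,
\begin{align}\label{solve}
y_i=\rho_n^i\Big(y_0+\sum_{j=1}^i\rho_n^{-j}\epsilon_j\Big),
\qquad\text{with}\quad\max_{|i|\le n}|\rho_n^i-e^{\gamma i/n}|\to0 .
\end{align}
Doob's inequality gives the first of the bounds
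\begin{align}\label{moments}
\E\max_{0\le i\le n}y_i^2\le Cb_n^2,\qquad
\E(y_i-y_j)^2\le Cb_n^2\,\frac{i-j}n\quad(0\le j\le i\le n).
\end{align}
The second follows from the first, because $n\le Cb_n^2$ and
\[
y_i-y_j=(\rho_n-1)\sum_{k=j}^{i-1}y_k+\sum_{k=j+1}^i\epsilon_k .
\]

Take $x_i=y_{i-1}/(b_n\sqrt n)$. Then $\E\max_ix_i^2\le C/n$, and in Lemma \ref{score} we may take $\hat u_n=b_n\sqrt n(\lad-\rho_n)$, so that $|x|\hat u_n=T_n$. Also $\|Y\|>0$ a.s., as $Y$ is continuous and $Y(1)\ne0$ a.s. Hence it suffices to show that $\Phi_n(x)\to_d\Phi(Y)$.

Fix $m$, put $n_k=[nk/m]$, and freeze both regressors on $m$ blocks: for $0\le k<m$,
\[
x_i^{(m)}=\frac{y_{n_k}}{b_n\sqrt n}\quad(n_k<i\le n_{k+1}),\qquad
Y^{(m)}(t)=Y\Big(\frac km\Big)\quad\Big(\frac km<t\le\frac{k+1}m\Big).
\]
Then
\[
\Phi_n(x^{(m)})=\Bigg(\sum_{k=0}^{m-1}\frac{y_{n_k}}{b_n}\sum_{n_k<i\le n_{k+1}}\frac{s_i}{\sqrt n},\
\bigg(\sum_{k=0}^{m-1}\frac{y_{n_k}^2}{b_n^2}\cdot\frac{n_{k+1}-n_k}n\bigg)^{1/2}\Bigg).
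\]
By Proposition A.1, jointly in $0\le k\le m$,
\[
\frac1{\sqrt n}\sum_{j=1}^{n_k}\big(s_j,\ \rho_n^{-j}\epsilon_j\big)\to_d
\Big(W(k/m),\ \int_0^{k/m}e^{-\gamma s}\dd B(s)\Big);
\]
indeed the weights are $O(n^{-1/2})$, and by (\ref{solve}) the covariances converge as Riemann sums. These sums are independent of $y_0$. So (\ref{solve}) and the continuous mapping theorem give $\Phi_n(x^{(m)})\to_d\Phi(Y^{(m)})$ as $n\to\infty$.

On the $k$th block $0\le i-1-n_k<n/m$, so (\ref{moments}) gives $\E|x-x^{(m)}|^2\le C/m$. Moreover $\E\xi^2<\infty$ by Fatou's lemma, so $Y$ is mean-square continuous and $\E\|Y-Y^{(m)}\|^2\to0$. Lemma \ref{stable} and Proposition A.2 now yield $\Phi_n(x)\to_d\Phi(Y)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{t1} and \ref{t2}}]
Take $b_n=(1-\rho_n^2)^{-1/2}$ and $b_n=\sqrt{\kappa_n}$, respectively. In both cases $\gamma=c=0$ and
\[
y_0/b_n=\sum_{j\ge0}w_{nj}\epsilon_{-j},\qquad \sum_jw_{nj}^2\to1,\qquad\sup_j|w_{nj}|\to0.
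\]
In the first case this is a geometric series. In the second it holds because $1\le\rho_n^j\le e^{\kappa_n(\rho_n-1)}\to1$ for $0\le j\le\kappa_n$. By Proposition A.1, Proposition \ref{master} applies with $Y\equiv\xi\sim\mathscr N(0,\sigma^2)$. The limit in (\ref{limit}) is
\[
\frac1{2f(0)}\Big(\frac{W(1)}\xi,\ \sign(\xi)W(1)\Big).
\]
As $\xi$ and $W(1)$ are independent, its coordinates have the stated laws.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t3}}]
Take $b_n=\sqrt n$, $c=1$ and $\xi=0$. Then
\begin{align}\label{ou}
Y(t)=\int_0^te^{\gamma(t-s)}\dd B(s)=e^{-\gamma(1-t)}L(t),
\end{align}
so $\int_0^1Y\dd W=\int_0^1L\dd K$, and (\ref{limit}) is the assertion.
\end{proof}

\subsection{The case $|\gamma|\to\infty$}

For $a\le t$, the process (\ref{ou}) splits as
\begin{align}\label{split}
Y(t)=e^{\gamma(t-a)}Y(a)+\int_a^te^{\gamma(t-s)}\dd B(s).
\end{align}
We keep only the first term when $\gamma\to\infty$, and only the second when $\gamma\to-\infty$.

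\begin{proof}[\textbf{Proof of Theorem \ref{t4}}]
The variable $2f(0)\mathscr L(\gamma)$ is the ratio of the two coordinates of $\Phi(Y)$, so it is unchanged when $\Phi(Y)$ is rescaled. Write $v(t)=\E Y^2(t)=\int_0^te^{2\gamma s}\dd s$.
\vskip5pt

(1). Let $\gamma\to\infty$. Put $\tau=v(1/2)$, which tends to infinity. Set $H(t)=0$ for $t\le1/2$ and $H(t)=e^{\gamma(t-1/2)}Y(1/2)$ for $t>1/2$. By (\ref{split}), $\E(Y(t)-H(t))^2$ equals $v(t)$ on the first half of $[0,1]$ and $v(t-1/2)$ on the second. Hence $\E\|Y-H\|^2\le\tau$. The variables
\[
Z_1=\frac{Y(1/2)}{\sqrt\tau},\qquad Z_2=\frac1{\sqrt\tau}\int_{1/2}^1e^{\gamma(t-1/2)}\dd W(t)
\]
are independent and standard normal, and $\Phi(H)=\tau\,(Z_1Z_2,|Z_1|)$. By Lemma \ref{stable},
\[
\E\big|\tau^{-1}\Phi(Y)-(Z_1Z_2,|Z_1|)\big|^2\le2/\tau\to0 .
\]
So the ratio converges to the law of $\sign(Z_1)Z_2$, which is standard normal.
\vskip5pt

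(2). Let $\lambda=-\gamma\to\infty$, so that $v(t)\le1/(2\lambda)$. Fix $m$ and put $h=m/\lambda$, $N=[\lambda/m]$ and $I_k=(kh,(k+1)h]$. Set
\[
H_m(t)=\int_{kh}^te^{-\lambda(t-s)}\dd B(s)\quad(t\in I_k,\ 0\le k<N),
\]
and $H_m=0$ elsewhere. On $I_k$ we have $Y(t)-H_m(t)=e^{-\lambda(t-kh)}Y(kh)$ by (\ref{split}), and the leftover interval $(Nh,1]$ is shorter than $h$. Therefore
\begin{align}\label{restart}
2\lambda\,\E\|Y-H_m\|^2\le2\lambda\Big(\frac N{4\lambda^2}+\frac h{2\lambda}\Big)\le\frac1{2m}+\frac m\lambda .
\end{align}
The pairs
\[
(\alpha_k,\beta_k)=\Big(\lambda\int_{I_k}H_m\dd W,\ \lambda^2\int_{I_k}H_m^2\dd t\Big),\qquad0\le k<N,
\]
are built from increments of $(W,B)$ on disjoint intervals, so they are i.i.d. By Brownian scaling their law depends on $m$ but not on $\lambda$. Furthermore $\E\alpha_k=0$ and
\[
\E\alpha_k^2=\E\beta_k=q_m:=\frac12\int_0^m(1-e^{-2r})\dd r .
\]
Since $N/\lambda\to1/m$, the central limit theorem and the law of large numbers give
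\[
\sqrt{2\lambda}\,\Phi(H_m)=\bigg(\sqrt{\frac2\lambda}\sum_{k<N}\alpha_k,\ \Big(\frac2\lambda\sum_{k<N}\beta_k\Big)^{1/2}\bigg)
\to_d\sqrt{\frac{2q_m}m}\,(Z,1),
\]
with $Z$ standard normal. Finally $2q_m/m\to1$ as $m\to\infty$. By (\ref{restart}), Lemma \ref{stable} and Proposition A.2, applied along any sequence $\lambda\to\infty$, we get $\sqrt{2\lambda}\,\Phi(Y)\to_d(Z,1)$. The ratio again has a standard normal limit.
\end{proof}

\section*{Technical appendix and proofs}

\noindent\textbf{Proposition A.1} (Central limit theorem with weights). {\it Let $\zeta_j$ be i.i.d.\ centered random vectors with finite covariance matrix $\Sigma$. Let $w_{nj}$ be deterministic matrices with $\sum_j|w_{nj}|^2\le C$, $\sup_j|w_{nj}|\to0$ and $\sum_jw_{nj}\Sigma w_{nj}^{\rm T}\to\Gamma$. Then $\sum_jw_{nj}\zeta_j\to_d\mathscr N(0,\Gamma)$. The sums may be infinite.}

\begin{proof}
The characteristic function $\phi$ of $\zeta_1$ satisfies $\log\phi(z)=-z^{\rm T}\Sigma z/2+o(|z|^2)$ as $z\to0$. Put $z=w_{nj}^{\rm T}\theta$ and sum over $j$. The sum tends to $-\theta^{\rm T}\Gamma\theta/2$.
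\end{proof}

\noindent\textbf{Proposition A.2} (see Billingsley, 1999, Theorem 3.2). {\it Suppose that random vectors satisfy $V_{n,m}\to_dV^{(m)}$ as $n\to\infty$ for each $m$, that $V^{(m)}\to_dV$, and that $\lim_m\limsup_n\E|V_n-V_{n,m}|^2=0$. Then $V_n\to_dV$.}

\begin{proof}
The characteristic functions of $V_n$ and $V_{n,m}$ differ at $\theta$ by at most $|\theta|\,\E|V_n-V_{n,m}|$. Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{score}}]
Write $\Phi_n(x)=(A_n,S_n)$, so that $\E S_n^2\le C$. Fix $u\in\mathbb R$. We first show that
\begin{align}\label{linear}
\Psi_n(u):=\sum_{i=1}^nx_i\,\sign(\epsilon_i-ux_i)=A_n-2f(0)uS_n^2+o_p(1).
\end{align}
Replacing $x_i$ by $x_i\mathbb I_{\{|x_i|\le n^{-1/4}\}}$ preserves predictability and changes $x$ with probability at most $Cn^{-1/2}$. So in proving (\ref{linear}) we may assume $|x_i|\le n^{-1/4}$.

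We have $A_n-\Psi_n(u)=\sum_id_i$, where $d_i=x_i\big(s_i-\sign(\epsilon_i-ux_i)\big)$. The two signs differ only when $\epsilon_i$ lies between $0$ and $ux_i$, and so
\begin{align*}
\E(d_i\mid\mathcal F_{i-1})&=2x_i\big(F(ux_i)-F(0)\big)=\big(2f(0)u+o(1)\big)x_i^2,\\
\E(d_i^2\mid\mathcal F_{i-1})&=4x_i^2\,\big|F(ux_i)-F(0)\big|=o(1)\,x_i^2 .
\end{align*}
By (ii), the $o(1)$ terms are bounded, uniformly in $i$, by a deterministic null sequence. Thus the conditional means add up to $2f(0)uS_n^2+o_p(1)$. The terms $d_i-\E(d_i\mid\mathcal F_{i-1})$ are orthogonal, so their sum has second moment at most $\sum_i\E d_i^2=o(1)$. This proves (\ref{linear}).

Since $F$ is continuous, a.s.\ no residual $\epsilon_i-ux_i$ vanishes. The convex objective function then has derivative $-\Psi_n(u)$ at $u$. Hence, up to null sets,
\[
\{\Psi_n(u)<0\}\subset\{\hat u_n\le u\}\subset\{\Psi_n(u)\le0\}.
\]
Put $U=A/(2f(0)S^2)$. By (\ref{linear}), $(\Psi_n(u),S_n)\to_d\big(2f(0)S^2(U-u),S\big)$. Consequently
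\[
\Prob(\hat u_n\le u,\ S_n\le r)\to\Prob(U\le u,\ S\le r)
\]
whenever $\Prob(U=u)=\Prob(S=r)=0$. This excludes only countably many values of $u$ and $r$. So $(\hat u_n,S_n)\to_d(U,S)$, and therefore $(\hat u_n,S_n\hat u_n)\to_d(U,SU)$.
\end{proof}

\end{document}
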